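\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,stmaryrd,fullpage,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\ind}[1]{\llbracket #1 \rrbracket}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\Rcls}{\mathcal{R}^{\mathrm{cls}}}
\newcommand{\Rest}{\mathcal{R}^{\mathrm{est}}}
\newcommand{\Rlate}{\mathcal{R}^{\mathrm{late}}}

\title{Minimax Lower Bounds for Classification with Example-Dependent Costs:\\ A Sharp $\log\log$ Gap to Probability Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kamalaruban and Williamson bound the minimax risk of cost-sensitive classification from below by the risk of an estimation problem on a hypercube, and ask about costs that depend on the example. We determine how far their reduction extends in that setting. In every statistical model, if each cost function can be handled with regret $\eps$ from $n$ samples, then the class probability can be estimated with $L_1$ error $O(\eps)$ from $O(n\log\log(1/\eps))$ samples. The Probing reduction gives only error $O(\sqrt\eps)$. We then construct models, with a known marginal distribution, in which the factor $\log\log(1/\eps)$ is necessary. Up to constants, this factor is also the most that a learner can gain from knowing the costs at training time.
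\end{abstract}

\section{Introduction}

This paper concerns binary classification in which the cost of a mistake varies from one example to the next. A missed fraud costs the amount of the transaction, and an unnecessary treatment harms some patients more than others \cite{elkan,scott}. Two kinds of method are in use. One estimates the class probability and compares it with each example's threshold \cite{ze}. The other builds the costs into the training of a classifier \cite{zla}, and so avoids estimating probabilities where they do not affect the decision.

For a constant cost parameter, Kamalaruban and Williamson \cite[Theorem~4]{kw} extended the minimax lower bound of Massart and N\'ed\'elec \cite{mn} for VC classes. Reeve and Brown \cite{rb} obtained rates for smooth models on manifolds. The hardness of example-dependent costs is the first of two problems left open in \cite{kw}.

\paragraph{Lower Bounds through Estimation}
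The proof in \cite{kw} places a hypercube of class probabilities symmetrically around the cost threshold. On this hypercube, classification is as hard as estimating the class probability in $L_1$, and Assouad's lemma applies. We ask whether the first of these steps is valid in an arbitrary model, once the threshold may depend on the example.

Earlier comparisons of the two problems either restrict the model or lose a square root. For a fixed distribution and threshold, classification is easier than regression \cite[Section~6.7]{dgl}. Yang \cite{yang} showed that the minimax rates nevertheless agree for many nonparametric classes, under conditions on their metric entropy and local structure. For arbitrary models, the best comparison we know of comes from the Probing reduction of Langford and Zadrozny \cite{lz}; see also \cite{rw,na}. It turns regret $\eps$ at all constant costs into $L_1$ error $\sqrt{2\eps}$. We prove the following.
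\begin{itemize}
\item In every model, classification under the worst cost function is as hard as estimation, up to a constant factor in accuracy and a factor $O(\log\log(1/\eps))$ in sample size (Theorem~\ref{thm:lower}). No margin, entropy or convexity condition is needed.
\item The factor $\log\log(1/\eps)$ is necessary, even when the marginal distribution is known (Theorems~\ref{thm:example} and~\ref{thm:main}).
\item For fixed $k$, multiplying the sample size by $k$ turns regret $\eps$ into estimation error $\eps^{1-2^{-k}}$, up to a logarithm. The exponent is optimal for every $k$.
\end{itemize}
The limitations are information-theoretic. They hold for all estimators, including those that make no use of a classifier.

Several tools are borrowed. Our first refinement step is a localized version of Probing. Iterating it gives the repeated square roots familiar from posted pricing \cite{kl} and batched bandits \cite{prcs}. The second step uses the weighting technique of search with unreliable answers \cite{rmkws,kk}. The construction combines coordinate-sampling hash functions \cite{im}, the argument behind the Johnson bound \cite{johnson}, and selection from a short list by side information \cite{guruswami}.

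Section~\ref{sec:prelim} defines the learning problems. Section~\ref{sec:hard} states the results, and Section~\ref{sec:conc} lists what remains open. All proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries and Background}
\label{sec:prelim}

\subsection{Notation}
We write $[m]=\{1,\dots,m\}$ and $u_+=\max(u,0)$, and $\ind{\cdot}$ is the indicator. We set $\mathrm{sign}(0)=1$. The logarithm $\log$ is to base two, and $\ln$ is the natural logarithm.

A \emph{model} is any family $\{P_\theta:\theta\in\Theta\}$ of distributions on $\cX\times\{-1,1\}$. The distribution $P_\theta$ has marginal $M_\theta$ on $\cX$ and class probability $\eta_\theta(x)=\P_\theta[\mathsf Y=1\mid\X=x]$. A decision rule knows the model, observes $n$ independent draws from $P_\theta$, and may randomize.

To avoid questions of measurability we take $\cX$ to be finite. No bound depends on its size. The proof of Theorem~\ref{thm:lower} also applies to general spaces, provided that the rules for different cost functions can be chosen jointly measurable.

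\subsection{Classification with Example-Dependent Costs}
A \emph{cost function} is a map $c:\cX\to[0,1]$. At $x$, a false positive costs $c(x)$ and a false negative costs $1-c(x)$. The conditional costs of predicting $1$ and $-1$ differ by $c(x)-\eta_\theta(x)$. Hence the Bayes classifier is $\mathrm{sign}(\eta_\theta-c)$, and the regret of $f:\cX\to\{-1,1\}$ is
\[
\Delta_c(\theta,f)=\E_{\X\sim M_\theta}\,\psi\big(\eta_\theta(\X),c(\X),f(\X)\big),
\qquad \psi(v,t,1)=(t-v)_+,\quad \psi(v,t,-1)=(v-t)_+ .
\]
Constant $c$ gives the loss of \cite{kw}. The minimax risk under the worst cost function is
\[
\Rcls_n=\sup_c\,\inf_{\hat f}\,\sup_{\theta\in\Theta}\,\E\,\Delta_c(\theta,\hat f).
\]
Here the rule knows all of $c$ in advance and may output any classifier. Lower bounds on $\Rcls_n$ therefore also hold for rules that see costs only on the examples, or that must output a member of a given class.

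We also consider costs that arrive late, after training. The rule then outputs a measurable map $\hat F:\cX\times[0,1]\to\{-1,1\}$ without knowing $c$, and predicts $\hat F(x,c(x))$. Its minimax risk is
\[
\Rlate_n=\inf_{\hat F}\,\sup_c\,\sup_{\theta\in\Theta}\,\E\,\Delta_c\big(\theta,\hat F(\cdot,c(\cdot))\big).
\]

\subsection{Class Probability Estimation}
The minimax risk of estimating $\eta_\theta$ by a function $\hat\eta:\cX\to[0,1]$ is
\[
\Rest_n=\inf_{\hat\eta}\,\sup_{\theta\in\Theta}\,\E\,\|\hat\eta-\eta_\theta\|_{L_1(M_\theta)} .
\]
The \emph{sample complexity} $N^{\mathrm{est}}(\eps)$ is the least $n\ge1$ with $\Rest_n\le\eps$. We define $N^{\mathrm{cls}}$ and $N^{\mathrm{late}}$ in the same way. Estimation and classification with late costs are equivalent up to constants.

\begin{proposition}
\label{prop:late}
In every model, $\Rcls_n\le\Rlate_n\le\Rest_n$ and $\Rest_{3n}\le7\,\Rlate_n$.
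\end{proposition}

In this notation, Probing gives $\Rcls_n\ge(\Rest_n)^2/2$. It uses only constant costs, and for those the square cannot be removed by any increase in sample size. To see this, take the uniform marginal on $[q]\times[m]$ and let $\eta_\theta(j,i)=(j-\theta_{ji})/q$, with arbitrary bits $\theta_{ji}$. At a constant cost, the decision is in doubt for at most one value of $j$, so regret $q^{-2}$ needs no data. On the other hand, the unobserved points force $\Rest_n\ge(1-n/(qm))/(2q)$, and $m$ is arbitrary.

\section{Hardness of Classification with Example-Dependent Costs}
\label{sec:hard}
We first prove a lower bound for all models and then show that it cannot be improved. Throughout, $\lambda=\log(1/\eps)$.

\subsection{Minimax Lower Bounds for Arbitrary Models}
The idea is to use the current estimate of $\eta_\theta$, plus an offset, as the cost function for a fresh block of data. One block roughly replaces the error by its geometric mean with $\lambda\eps$.

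\begin{lemma}
\label{lem:root}
Suppose that $\Rcls_n\le\eps$, where $0<\eps\le1/4$, and put $\delta=80\lambda\eps$. Then for every $N\ge0$,
\[
\Rest_{N+n}\le\delta+\sqrt{\delta\,\Rest_N}.
\]
\end{lemma}

This recursion stalls at order $\lambda\eps$, because the scale of the error at a given point is unknown. A search over scales that tolerates wrong answers removes the factor $\lambda$.

\begin{lemma}
\label{lem:search}
Under the same assumption, let $b\ge4$ be an integer and $r=\lceil16\log\lambda/\log b\rceil$. Then for every $N\ge0$,
\[
\Rest_{N+rn}\le12b\eps+\Rest_N/\lambda .
\]
\end{lemma}

\begin{theorem}
\label{thm:lower}
Consider any model, and suppose that $\Rcls_n\le\eps$, where $0<\eps\le1/4$.
\begin{enumerate}
\item[(i)] For every integer $k\ge1$, we have $\Rest_{kn}\le320\,(\lambda\eps)^{1-2^{-k}}$.
\item[(ii)] For every integer $b\ge4$ and $k=\lceil\log\lambda\rceil+\lceil16\log\lambda/\log b\rceil$, we have $\Rest_{kn}\le200\,b\,\eps$.
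\end{enumerate}
In particular, for every model and every $0<\eps\le1/4$,
\[
N^{\mathrm{cls}}(\eps)\ \ge\ \frac{N^{\mathrm{est}}(800\eps)}{11\log\log(1/\eps)} .
\]
\end{theorem}

Any lower bound for estimation, however it was proved, thus transfers to classification. An estimation lower bound of order $n^{-\beta}$ gives a classification lower bound of order $(n\log\log n)^{-\beta}$, where Probing gives $n^{-2\beta}$.

The construction in \cite{kw} is free to choose the marginal, and puts its unused mass on a point where the class probability is known. For models with these two features, the risks can be compared at equal sample sizes.

\begin{corollary}
\label{cor:free}
Let $\mathcal G$ be a class of functions $\cX\to[0,1]$ that all agree at some point $x_0$. Let the model consist of all marginals combined with all $\eta\in\mathcal G$. There is an absolute constant $\kappa>0$ such that, whenever $\Rest_n>0$,
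\[
\frac{\kappa\,\Rest_n}{\log\log(4/\Rest_n)}\ \le\ \Rcls_n\ \le\ \Rest_n .
\]
\end{corollary}

\subsection{Optimality of the Lower Bounds}
The proof of Theorem~\ref{thm:lower} spends fresh data in each round, and one might expect a better argument to reuse them. The next theorem rules this out.

\begin{theorem}
\label{thm:example}
Let $k\ge1$ and $a\ge2$ be integers, and put $Q=a^{2^k}$. Suppose that either
\[
\text{(A)}\quad 0<\eps\le Q^{-33k^2}\qquad\text{or}\qquad\text{(B)}\quad\eps=2/Q .
\]
Then there are a model with finite $\Theta$ and a sample size $n$ such that
\[
\Rcls_n\le\eps\qquad\text{and}\qquad\Rest_{kn}\ge a\eps/64 .
\]
In case (A), all distributions in the model have the same marginal.
\end{theorem}

Case (B) gives $\Rest_{kn}\ge\eps^{1-2^{-k}}/64$ for arbitrarily small $\eps$. So the exponent in Theorem~\ref{thm:lower}(i) is optimal for each $k$. In particular, at equal sample sizes the square root of Probing is necessary even with example-dependent costs.

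In the construction, the class probability has $k+1$ digits. Each digit is a hash of a hidden string, and each block of $n$ samples reveals enough of the string to compute one more digit at most points. An error in a late digit matters only where the threshold matches all the earlier digits. If a cost function matches digit $j$ twice as often as chance, it confines the string to a few small Hamming balls, and one block then suffices to compute digit $j+1$. A cost function that demands accuracy therefore supplies most of the information needed to attain it.

We can now determine the largest possible gap. For $K\ge1$ define
\[
\Gamma_K(\eps)=\sup\frac{N^{\mathrm{est}}(K\eps)}{N^{\mathrm{cls}}(\eps)},
\]
where the supremum is over all models with $N^{\mathrm{cls}}(\eps)<\infty$.

\begin{theorem}
\label{thm:main}
For $K\ge800$ and $0<\eps\le1/4$,
\[
\log\lambda-2\log\log\lambda-\log\log K-8\ \le\ \Gamma_K(\eps)\ \le\ \Big(1+\frac{16}{\log\lfloor K/200\rfloor}\Big)\log\lambda+2 .
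\]
The lower bound holds already for models with finite $\Theta$ and a known marginal.
\end{theorem}

For fixed $K$ this gives $\Gamma_K(\eps)\asymp\log\log(1/\eps)$ as $\eps\to0$. If $K\to\infty$ with $\log\log K=o(\log\lambda)$, the leading constants agree as well:
\[
\Gamma_K(\eps)=(1+o(1))\log_2\log_2(1/\eps).
\]
By Proposition~\ref{prop:late}, the supremum of $N^{\mathrm{late}}(K\eps)/N^{\mathrm{cls}}(\eps)$ lies between $\Gamma_{7K}(\eps)/3$ and $\Gamma_K(\eps)$. So, allowing a constant factor in regret, knowing the costs during training can reduce the sample size by a factor of order $\log\log(1/\eps)$, and never by more.

\section{Conclusion}
\label{sec:conc}
With example-dependent costs, the reduction to estimation in \cite{kw} extends from a hypercube to every model, at a worst-case price of order $\log\log(1/\eps)$ in sample size. Our results concern the worst cost function for a given model, and do not determine the risk at a prescribed one. Two further questions remain.
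\begin{enumerate}
\item The models of Theorem~\ref{thm:example} restrict the marginal. Is an unbounded factor needed in Corollary~\ref{cor:free}, where all marginals are allowed?
\item How does the gap depend on the number of labels for multiclass problems with example-dependent cost matrices?
\end{enumerate}

\appendix
\section{Proofs}
\label{sec:proofs}

When $\theta$ is fixed we write $\eta=\eta_\theta$, and $\X\sim M_\theta$ denotes a point independent of the data.

\begin{proof}[Proof of Proposition~\ref{prop:late}]
The first inequality is immediate. The prediction $\mathrm{sign}(\hat\eta(x)-t)$ has positive regret only if $t$ lies between $\hat\eta(x)$ and $\eta(x)$, and the regret is then at most $|\hat\eta(x)-\eta(x)|$. This proves the second inequality.

For the third, let $\hat F$ have worst-case risk at most $\eps$. Fix $\theta$ and put
\[
h(x)=\sup_{t\in[0,1]}|t-\eta(x)|\cdot\P\big[\hat F(x,t)\ne\mathrm{sign}(\eta(x)-t)\big].
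\]
Since $c(x)$ can be chosen separately at each $x$, we have $\E h(\X)\le\eps$. Let $F$ be the majority vote of three copies of $\hat F$ trained independently. At $t=\eta(x)+u$, it is wrong with probability at most $\min(1,3h(x)^2/u^2)$. Put $\hat\eta(x)=\int_0^1\ind{F(x,t)=1}\,dt$. Then
\[
\E|\hat\eta(x)-\eta(x)|\le\int_{\mathbb R}\min\big(1,3h(x)^2/u^2\big)\,du=4\sqrt3\,h(x)\le7h(x).\qedhere
\]
\end{proof}

\paragraph{Queries}
The next two proofs use the following terminology. Suppose that $\Rcls_n\le\eps$. For each $c$, fix a rule $A_c$ with expected regret at most $\eps$ under every $\theta$. Such a rule exists because the randomized rules form a compact set on which the worst-case risk is lower semicontinuous.

A \emph{round} draws a fresh block of $n$ samples. A \emph{query} is a function $t:\cX\to\mathbb R$ determined before that block is drawn. To obtain its \emph{answer} $f$, clip $t$ to a cost function $c$ and run $A_c$ on the block. Then set $f=1$ where $t<0$ and $f=-1$ where $t>1$, so that these points contribute no regret. Conditioning on the past gives
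\begin{equation}
\label{eq:query}
\E\,\psi\big(\eta(\X),t(\X),f(\X)\big)\le\eps\qquad\text{under every }\theta.
\end{equation}
Any number of queries can share a round, since we only add up the inequalities \eqref{eq:query}.

\begin{proof}[Proof of Lemma~\ref{lem:root}]
Let $g$ be any estimate computed from $N$ samples. In one round, make the queries $g+i\eps$ for all integers $|i|\le1/\eps$, and let $f_i$ be the answers. Define
\[
\Lambda_x(v)=\sum_{|i|\le1/\eps}\frac{\psi\big(v,g(x)+i\eps,f_i(x)\big)}{1+|i|},
\]
and let $g'(x)$ be the smallest minimizer of $\Lambda_x$ on $[0,1]$. By \eqref{eq:query} and $\lambda\ge2$,
\begin{equation}
\label{eq:Lambda}
\E\,\Lambda_\X(\eta(\X))\le\big(1+2\ln(1+1/\eps)\big)\eps\le2.2\,\lambda\eps .
\end{equation}

Fix $x$, and write $D=|g(x)-\eta(x)|$, $D'=|g'(x)-\eta(x)|$ and $\Lambda=\Lambda_x(\eta(x))$. Suppose that $D'\ge4\eps$. The middle half of the interval between $\eta(x)$ and $g'(x)$ contains at least $D'/(4\eps)$ of the thresholds $g(x)+i\eps$. For each of them $|i|\eps\le D+3D'/4$, so $1/(1+|i|)\ge\eps/(D+D')$. Whatever the answer at such a threshold, $\psi$ is at least $D'/4$ at one of the two points $v=\eta(x)$ and $v=g'(x)$. Therefore
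\[
2\Lambda\ \ge\ \Lambda_x(\eta(x))+\Lambda_x(g'(x))\ \ge\ \frac{(D')^2}{16(D+D')} .
\]
Solving this quadratic inequality, and including the case $D'<4\eps$, we get
\[
D'\le4\eps+32\Lambda+\sqrt{32\Lambda D}.
\]
Take $x=\X$. By \eqref{eq:Lambda} and the Cauchy--Schwarz inequality, $\E D'\le\delta+\sqrt{\delta\,\E D}$. Now take the supremum over $\theta$ and the infimum over $g$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
Again let $g$ be any estimate computed from $N$ samples.

\textbf{Construction of the grid.} Put $J=\lceil\lambda^2\rceil$ and $t_i=\lambda\eps\big((1+1/\lambda)^i-1\big)$ for $0\le i\le J$. The set of \emph{offsets} is $T=\{0,\pm t_1,\dots,\pm t_J\}$. Since $\lambda\ge2$ and $(1+1/\lambda)^\lambda\ge2$,
\begin{equation}
\label{eq:grid}
|T|\le2\lambda^2+3\le\lambda^4,\qquad t_J\ge\lambda(1-\eps)>1,\qquad t_{i+1}-t_i=\eps+t_i/\lambda .
\end{equation}

\textbf{The search.} Each $x$ keeps its own weights on $T$, all initially equal to one. We run $r$ rounds. In a round, for $i\in[b-1]$, let $u_i(x)$ be the smallest offset at which the cumulative weight reaches a fraction $i/b$ of the total. Make the queries $g+u_i$, and let $f_i$ be the answers. At $x$, say that an offset $u$ receives an \emph{upper vote} if $u_i(x)\le u$ and $f_i(x)=-1$ for some $i$. It receives a \emph{lower vote} if $u_i(x)\ge u$ and $f_i(x)=1$ for some $i$. Divide by $b$ the weight of each offset that receives at least one vote.

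The offsets with no vote form an interval of $T$ that contains none of the $u_i(x)$. They therefore carry at most a fraction $1/b$ of the weight. Hence each round multiplies the total weight by at most $2/b\le b^{-1/2}$. If $u$ receives votes in exactly $r_u$ rounds, then $b^{-r_u}\le|T|\,b^{-r/2}$, and so
\[
r_u\ge r/2-4\log\lambda/\log b\ge r/4 .
\]
This holds for every $x$ and $u$, whatever the answers are.

\textbf{The new estimate.} Fix $x$. Let $S(x)$ be the sum of $\psi(\eta(x),t(x),f(x))$ over all $r(b-1)$ queries $t$ and their answers $f$, and put $W=8S(x)/r$. A round in which $u$ receives an upper vote contributes at least $\eta(x)-g(x)-u$ to $S(x)$. A round in which it receives a lower vote contributes at least $g(x)+u-\eta(x)$.

Call $t_J$ \emph{high} and $-t_J$ \emph{low}. Call any other offset high if it received upper votes in at least $r/8$ rounds, and low otherwise. In the latter case it received lower votes in at least $r/8$ rounds. Consequently,
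\[
\eta(x)-g(x)\le u+W\quad\text{for high }u,\qquad
\eta(x)-g(x)\ge u-W\quad\text{for low }u.
\]
For the two extreme offsets these inequalities follow from $t_J>1$.

Let $u'$ be the smallest high offset and $u$ its predecessor, which is low. Let $g'(x)$ be $g(x)+u$, clipped to $[0,1]$. The number $\eta(x)-g(x)$ is within $W$ of $[u,u']$. Since $0\in T$, the offsets $u$ and $u'$ do not have opposite signs. Thus $\min(|u|,|u'|)\le|\eta(x)-g(x)|+W$, and \eqref{eq:grid} gives
\[
|g'(x)-\eta(x)|\le W+(u'-u)\le\tfrac32W+\eps+|\eta(x)-g(x)|/\lambda .
\]
At $x=\X$, \eqref{eq:query} gives $\E W\le8(b-1)\eps$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (i), it suffices to show that $\Rest_{kn}\le4\delta^{1-2^{-k}}$ for all $k\ge0$. This is trivial if $\delta>1$ or $k=0$. Otherwise Lemma~\ref{lem:root} and induction give
\[
\Rest_{kn}\le\delta+2\delta^{1-2^{-k}}\le3\delta^{1-2^{-k}} .
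\]
For (ii), put $k_1=\lceil\log\lambda\rceil$. Then $\eps^{-2^{-k_1}}\le\eps^{-1/\lambda}=2$, so (i) gives $\Rest_{k_1n}\le640\lambda\eps$. Lemma~\ref{lem:search} now gives $\Rest_{kn}\le(12b+640)\eps\le200b\eps$. For the last assertion take $b=4$, for which $k\le9\log\lambda+2\le11\log\lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
We first show that $\Rest_n\le4k\,\Rest_{kn}$ for every $k\ge1$. Let $P_0$ be the member of the model concentrated at $x_0$; it is known to the learner. For $P$ in the model, $P'=(1-\frac1{2k})P_0+\frac1{2k}P$ is in the model and has the same class probability. Generate $kn$ draws from $P'$ by tossing a coin for each to choose its component. With probability at least $1/2$, at most $n$ coins choose $P$. Conditionally on this event, the sample can be simulated from $n$ draws of $P$. The conditioning multiplies the risk by at most $2$, and passing from the marginal of $P'$ to that of $P$ multiplies it by at most $2k$. This proves the claim.

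By Theorem~\ref{thm:lower}(ii) with $b=4$, it follows that $\Rcls_n\le\eps\le1/4$ implies $\Rest_n\le35200\,\eps\log\lambda$. Take $\eps=\kappa\Rest_n/\log\log(4/\Rest_n)$ with $\kappa\le1/4$. Then
\[
\eps\log\lambda\le\kappa\big(1+\log\log(4/\kappa)\big)\Rest_n .
\]
For a small absolute constant $\kappa$ this is less than $\Rest_n/35200$, so $\Rcls_n>\eps$. The upper bound is in Proposition~\ref{prop:late}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
\textbf{Choice of parameters.} Note that $Q\ge4$. Put
\[
w=\eps/4,\qquad\gamma=Qw,\qquad s=Q^{9k},\qquad\tau=Q^{-16k^2},\qquad m=200/\tau .
\]
Then $w\le1/8$. In case (A) we have $\gamma\le\tau^2$, and in case (B) we have $\gamma=1/2$. Let $n$ be the least integer for which $p:=(1-w/m)^n\le Q^{-6}/s$. Since $1-w/m>1/Q$, we have $p>Q^{-7}/s$. Hence
\begin{equation}
\label{eq:p}
ps\le Q^{-6},\qquad s^{k+1}p^k\ge Q^{2k}\ge16,\qquad p^k\ge\tau .
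\end{equation}
In case (A), let $\Sigma=\{0,1\}$. In case (B), let $\Sigma$ be an alphabet of size $4^{kn}$. In both cases
\begin{equation}
\label{eq:info}
4kn\gamma^2\le\log|\Sigma| .
\end{equation}
This is immediate in case (B). In case (A), the inequalities $\tau\le p^k\le e^{-knw/m}$ give $kn\le(m/w)\ln(1/\tau)$. Using $4\le Q\le\tau^{-1/16}$ and $\ln(1/\tau)\le16\tau^{-1/16}$, we obtain
\[
4kn\gamma^2\le800\,Q\,\tau\ln(1/\tau)\le12800\,\tau^{7/8}<1 .
\]
The parameter space is $\Theta=\Sigma^m$. We write $\rho(\theta,\theta')$ for the fraction of coordinates on which $\theta$ and $\theta'$ differ.

Define radices $q_j=a^{2^{k-j}}$ for $j\in[k]$ and $q_{k+1}=2$, with place values $L_j=1/(q_1\cdots q_j)$. Then
\begin{equation}
\label{eq:radix}
L_j=q_j/Q\quad(j\in[k]),\qquad L_{k+1}=\frac a{2Q},\qquad q_1^2=Q,\qquad\sum_{j=1}^kq_j^2\le\tfrac43Q .
\end{equation}

\textbf{Construction of the distributions.} The instance space consists of \emph{key points}, of total mass $w$, and a set $\cZ$, of total mass $1-w$.

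In case (A) the key points are the elements $i\in[m]$. Each has mass $w/m$, and $\eta_\theta(i)=\theta_i$. In case (B) they are the pairs in $[m]\times\Sigma$. The marginal $M_\theta$ gives mass $w/m$ to each pair $(i,\theta_i)$, and $\eta_\theta=0$ on all key points. In either case, an observation at a key point reveals one coordinate of $\theta$. A given coordinate remains unrevealed after $n$ observations with probability $p$.

The set $\cZ$ consists of all tuples $z=(B_j,H_j)_{j=1}^{k+1}$ with
\[
B_j\in[m]^{s^j},\qquad H_j:\Sigma^{s^j}\to\{0,\dots,q_j-1\}.
\]
Every $M_\theta$ is uniform on $\cZ$, and $\Z$ denotes a uniform element of $\cZ$. Let $\theta_{B_j}$ be the string of coordinates of $\theta$ listed in $B_j$. Define
\[
D_j(z,\theta)=H_j(\theta_{B_j}),\qquad
\eta_\theta(z)=\frac12+\gamma\sum_{j=1}^{k+1}L_j\,D_j(z,\theta).
\]
The sum lies in $[0,1-L_{k+1}]$, and its mixed-radix digits are $D_1,\dots,D_{k+1}$. The entries of $B_j$ are independent and uniform, and $H_j$ is an independent uniformly random function. Therefore
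\begin{equation}
\label{eq:collide}
\P\big[D_j(\Z,\theta)=D_j(\Z,\theta')\big]=\frac1{q_j}+\Big(1-\frac1{q_j}\Big)\big(1-\rho(\theta,\theta')\big)^{s^j}.
\end{equation}

\textbf{A short list from the cost function.} Fix any cost function $c$. Clip $(c(z)-1/2)/\gamma$ to $[0,1-L_{k+1}]$, and let $C_j(z)$ be the $j$th mixed-radix digit of the result. Put $\Theta_0=\Theta$ and
\[
\Theta_j=\big\{\theta:\ \P[D_j(\Z,\theta)=C_j(\Z)]\ge2/q_j\big\},\qquad j\in[k].
\]
Let $\sigma_j=Q/s^j$. We claim that, for $j\in[k]$, the set $\Theta_j$ is covered by at most $2q_j^2$ balls of $\rho$-radius $\sigma_j$.

Write $q=q_j$. To a function $G:\cZ\to\{0,\dots,q-1\}$, associate the vector $v_G(z,d)=\ind{G(z)=d}-1/q$. For the inner product $\langle v,v'\rangle=\E\sum_dv(\Z,d)v'(\Z,d)$, we have
\[
\langle v_G,v_{G'}\rangle=\P[G(\Z)=G'(\Z)]-1/q .
\]
In particular, all these vectors have norm at most one. Let $\theta^1,\dots,\theta^\ell$ be a maximal subset of $\Theta_j$ with pairwise distances greater than $\sigma_j$, and let $v_i$ be the vector associated with $D_j(\cdot,\theta^i)$. By \eqref{eq:collide}, for $i\ne i'$ we have $\langle v_i,v_{i'}\rangle\le e^{-Q}\le1/(2Q)\le1/(2q^2)$. By the definition of $\Theta_j$, we have $\langle v_{C_j},v_i\rangle\ge1/q$. Thus
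\[
\frac{\ell^2}{q^2}\le\Big\langle v_{C_j},\sum_iv_i\Big\rangle^2\le\Big\|\sum_iv_i\Big\|^2\le\ell+\frac{\ell^2}{2q^2},
\]
so $\ell\le2q^2$. The claim follows from maximality.

One ball of radius $\sigma_0=Q$ covers $\Theta_0$. Let $\mathcal L\subseteq\Theta$ be the list of the centres of all these balls, for $0\le j\le k$. It depends only on $c$, and \eqref{eq:radix} gives $|\mathcal L|\le1+8Q/3\le3Q$.

\textbf{The classifier.} Given $n$ observations, select the $\phi\in\mathcal L$ that disagrees with the fewest revealed coordinates. Overwrite its revealed coordinates with their true values, and call the result $\hat\theta$. Output $\hat f=\mathrm{sign}(\eta_{\hat\theta}-c)$.

Fix $\theta$, and let $j$ be the largest index in $\{0,\dots,k\}$ with $\theta\in\Theta_j$. Call $z\in\cZ$ \emph{bad} if $D_i(z,\hat\theta)\ne D_i(z,\theta)$ for some $i\le j+1$. We bound the probability, over the sample and an independent $\Z$, that $\Z$ is bad.

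For $\phi\in\mathcal L$, let $u_\phi$ be the fraction of the $m$ coordinates that are unrevealed and on which $\phi$ differs from $\theta$. Then $\E u_\phi=p\,\rho(\phi,\theta)$. Some member of $\mathcal L$ is within $\sigma_j$ of $\theta$. So if $\phi$ is selected, then $\rho(\phi,\theta)-u_\phi\le\sigma_j$ and $\rho(\hat\theta,\theta)=u_\phi$. There are two cases.
\begin{itemize}
\item Suppose that $\rho(\phi,\theta)>2\sigma_j$. Selecting $\phi$ requires $u_\phi\ge\rho(\phi,\theta)/2$. By Markov's inequality, this has probability at most $2p$.
\item Suppose that $\rho(\phi,\theta)\le2\sigma_j$. If $\phi$ is selected, a union bound over the entries of $B_1,\dots,B_{j+1}$ shows that at most a fraction $2s^{j+1}u_\phi$ of $\cZ$ is bad. So the probability that $\phi$ is selected and $\Z$ is bad is at most $4ps^{j+1}\sigma_j=4psQ$.
\end{itemize}
Summing over $\mathcal L$ and using \eqref{eq:p}, we get $\P[\Z\text{ is bad}]\le12psQ^2\le1/Q$.

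The key points contribute at most $w$ to the regret. A point $z\in\cZ$ contributes only if $c(z)$ lies between $\eta_\theta(z)$ and $\eta_{\hat\theta}(z)$, and its regret is then at most $\gamma$. So the bad points contribute at most $\gamma/Q=w$ in expectation.

If $j=k$, the remaining points contribute nothing, because $\eta_{\hat\theta}=\eta_\theta$ there. Suppose that $j<k$, and that $z$ is not bad but has positive regret. The digit strings of $\theta$ and $\hat\theta$ at $z$ share their first $j+1$ digits. As $c(z)$ lies between the two class probabilities, it has these digits too. Hence $C_{j+1}(z)=D_{j+1}(z,\theta)$, and the regret at $z$ is at most $\gamma L_{j+1}$. Since $\theta\notin\Theta_{j+1}$, such points form a fraction less than $2/q_{j+1}$ of $\cZ$. By \eqref{eq:radix}, they contribute at most $2\gamma L_{j+1}/q_{j+1}=2w$.

The expected regret is therefore at most $4w=\eps$, for every $c$ and $\theta$. This proves that $\Rcls_n\le\eps$.

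\textbf{Reduction to parameter estimation.} Let $\theta$ be uniform on $\Theta$, and let $\hat\eta$ be any estimate from $kn$ observations. The seminorm $\|g\|=(1-w)\,\E|g(\Z)|$ is at most $\|g\|_{L_1(M_\theta)}$ for every $\theta$. Let $\tilde\theta\in\Theta$ minimize $\|\eta_{\tilde\theta}-\hat\eta\|$. By the triangle inequality, $\|\hat\eta-\eta_\theta\|\ge\frac12\|\eta_{\tilde\theta}-\eta_\theta\|$.

Suppose that $\rho(\tilde\theta,\theta)\ge p^k/8$. By \eqref{eq:p} and \eqref{eq:collide}, the digits $D_{k+1}(z,\tilde\theta)$ and $D_{k+1}(z,\theta)$ then differ on a fraction at least $(1-e^{-2})/2$ of $\cZ$. Distinct digit strings give class probabilities at least $\gamma L_{k+1}=aw/2$ apart. Therefore
\begin{equation}
\label{eq:sep}
\rho(\tilde\theta,\theta)\ge\frac{p^k}8\quad\Longrightarrow\quad
\|\hat\eta-\eta_\theta\|\ge\frac12\cdot\frac78\cdot\frac{1-e^{-2}}2\cdot\frac{aw}2\ge\frac{aw}{12}.
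\end{equation}

\textbf{Applying Fano's inequality.} Let $U$ be the set of coordinates that remain unrevealed after $kn$ observations. Its size is a sum of pairwise non-positively correlated indicators, with mean $mp^k\ge200$. By Chebyshev's inequality, $|U|\ge mp^k/2\ge100$ with probability at least $0.98$.

Condition on all the instances in the sample and on the labels at key points, and suppose that $|U|\ge mp^k/2$. The coordinates outside $U$ are now fixed, and $\theta_U$ is uniform on $\Sigma^U$. Given $\theta$, the remaining labels are independent, with class probabilities in $[1/2,1/2+\gamma]$. Each has Kullback--Leibler divergence at most $4\gamma^2$ from a fair coin. So the conditional mutual information $I$ between $\theta_U$ and $\tilde\theta$ is at most $4kn\gamma^2$ nats.

We use Fano's inequality in the following form, which follows from data processing (see also \cite{dw}). If an event has probability at most $\beta$ under the product of the laws of $\theta_U$ and $\tilde\theta$, then under their joint law it has probability at most $(I+\ln2)/\ln(1/\beta)$.

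Consider the event that $\tilde\theta$ and $\theta$ agree on at least $3|U|/4$ coordinates of $U$. Under the product law, its probability is at most $e^{-|U|/8}$ if $|\Sigma|=2$, by Hoeffding's inequality. If $|\Sigma|\ge4$, it is at most $2^{|U|}|\Sigma|^{-3|U|/4}$, by a union bound. In both cases we may take $\beta=|\Sigma|^{-|U|/6}$. By \eqref{eq:info}, the conditional probability of the event is at most
\[
\frac{\log|\Sigma|+\ln2}{(|U|/6)\ln|\Sigma|}\le\frac6{100}\Big(\frac1{\ln2}+1\Big)<0.15 .
\]
Outside this event, $\rho(\tilde\theta,\theta)\ge|U|/(4m)\ge p^k/8$. So the hypothesis of \eqref{eq:sep} holds with probability at least $0.98\cdot0.85>3/4$. The minimax risk is at least the risk under the uniform prior, and hence
\[
\Rest_{kn}\ge\frac34\cdot\frac{aw}{12}=\frac{a\eps}{64}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Theorem~\ref{thm:lower}(ii) with $b=\lfloor K/200\rfloor$ and $n=N^{\mathrm{cls}}(\eps)$.

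For the lower bound, put $a=\lceil65K\rceil\le K^2$ and
\[
k=\lfloor\log\lambda-2\log\log\lambda-\log\log K-7\rfloor .
\]
If $k\le0$, there is nothing to prove. Otherwise $k\le\log\lambda$, and
\[
33k^2\,2^k\log a\le33(\log\lambda)^2\cdot\frac{\lambda}{128(\log\lambda)^2\log K}\cdot2\log K\le\lambda .
\]
Thus $\eps\le Q^{-33k^2}$ for $Q=a^{2^k}$, and case (A) of Theorem~\ref{thm:example} applies. Its model has $N^{\mathrm{cls}}(\eps)\le n$ and $\Rest_{kn}\ge a\eps/64>K\eps$. Hence $N^{\mathrm{est}}(K\eps)>kn$, and $\Gamma_K(\eps)\ge k$.
\end{proof}

\end{document}
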